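\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{alg}[theorem]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Switches in quasar convex problems with constraints]{Tight Bounds on the Number of Switches for Quasar Convex Optimization Problems With Non-Smooth Inequality Constraints in Euclidean Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we ask how often a first-order method must switch between productive steps, which use subgradients of a $\gamma$-quasar convex objective, and non-productive steps, which use subgradients of a convex constraint. The functions are $M$-Lipschitz on a set of Euclidean diameter $R$. The objective has a feasible center and satisfies the fundamental theorem of calculus on segments. The total number of oracle calls may be arbitrarily large but must not depend on the dimension. For $\kappa=MR/\varepsilon$ above an absolute constant and every $\gamma\in(0,1]$, the optimal number of switches is $\Theta(\kappa^2)$ for deterministic methods and $\Theta(\kappa)$ for randomized ones. For randomized methods that, like switching mirror descent, access the objective only at $\varepsilon$-feasible points, it is $\Theta(\min\{\kappa^2,\kappa\sqrt{\gamma^{-1}\ln(e/\gamma)}\})$. The lower bounds persist when exact projections onto the feasible set are available. In particular, the deterministic bound of $O(\kappa)$ projections known for convex objectives fails for star-convex ones.
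\end{abstract}

\maketitle

\section{Introduction}\label{sect:intro}

A standard way to minimize a non-smooth function $f$ under a constraint $g\le0$ goes back to Polyak \cite{Polyak}. At a nearly feasible point one takes a \emph{productive} step along a subgradient of $f$, and elsewhere a \emph{non-productive} step along a subgradient of $g$. Mirror descent versions of this scheme can be found in \cite{Bayandina,NY}. Besides the number of steps, such a method has a second cost, the number of \emph{switches} between the two kinds of steps. A switch is a round of communication when $f$ and $g$ are held by different parties, and a run of non-productive steps plays the role of one projection onto the feasible set.

Let $M$ be a Lipschitz constant of $f$ and $g$, let $R$ be the Euclidean diameter of the domain, let $\varepsilon$ be the accuracy, and put $\kappa=MR/\varepsilon$. For convex problems the two costs are different. In high dimension, order $\kappa^2$ steps are necessary \cite{NY}, but deterministic sliding methods need only $O(\kappa)$ projections \cite{MOPES} or rounds of communication \cite{LLZ}; see also \cite{Lan}. Lower bounds of order $\kappa$ for closely related models were proved in \cite{AS,WS}.

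Quasar convexity (Definition~\ref{def:quasar}) is a relaxation of convexity with a parameter $\gamma\in(0,1]$. It arose in the learning of dynamical systems \cite{Hardt}. For smooth objectives, near-optimal methods are known without constraints \cite{HSS} and with them \cite{MR}. Non-smooth objectives were studied in \cite{Ahookhosh}. Recently, Alkousa \cite{Alkousa} analyzed switching mirror descent for a non-smooth quasar convex objective and convex constraints. The best bound stated there is $O(\kappa^2/\gamma^2)$ steps, and hence at most that many switches. All algorithms of \cite{Alkousa} access $f$ only at points where $g\le\varepsilon$. We call methods with this property \emph{guarded}. We know of no earlier bounds on the number of switches for this class other than $O(\kappa^2/\gamma^2)$ and the convex bound $\Omega(\kappa)$.

In this paper, we close this gap in the Euclidean setting, under the assumptions of \cite{Alkousa} and the regularity condition \eqref{eq:ftc}. Put
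\[
    \Gamma=\gamma^{-1}\ln(e/\gamma).
\]
Consider methods whose total number of calls is bounded independently of the dimension. For large $\kappa$, the optimal number of switches is as follows, up to absolute constant factors.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
Methods & Switches & Theorems\\ \hline
deterministic, guarded or not & $\kappa^2$ & \ref{th:lowdet}, \ref{th:det}\\
randomized and guarded & $\min\{\kappa^2,\kappa\sqrt\Gamma\}$ & \ref{th:lowrand}, \ref{th:guard}\\
randomized & $\kappa$ & \ref{th:lowrand}, \ref{th:free}
\end{tabular}
\end{center}
Thus a deterministic method can remove the factor $\gamma^{-2}$ from the number of switches in \cite{Alkousa}, and nothing more. This holds already for star-convex objectives ($\gamma=1$), although they need the same order of subgradients as convex ones. Randomization restores the convex rate, but for small $\gamma$ only if the objective may be evaluated at infeasible points. The last lower bound in the table adapts the known convex one, and the first upper bound is the classical scheme with two step sizes. To our knowledge, the other four bounds are new.

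The proofs use several earlier ideas. Alternating chains come from \cite{AS,WS}, and non-convex chains with plateaus from \cite{CDHS,HSS}. Jordan et al.\ \cite{Jordan} observed that a deterministic method can be shown gradients that do not reflect the nearby values, and used this for the problem of finding stationary points; see \cite{Kornowski} for a recent exponential bound. Here such answers have to be made consistent with global star-convexity. Our algorithms build on Douglas--Rachford splitting \cite{LM}, sliding \cite{Lan,LLZ}, queries at a running average \cite{Cutkosky,NS}, sampling on a segment \cite{CMO,Zhang}, and the null steps of bundle methods \cite{Kiwiel}.

Four sections follow this introduction. Sect.~\ref{sect:basics} describes the problem and the oracle model and gives two auxiliary lemmas. Sect.~\ref{sect:lower} contains the lower bounds, first for deterministic and then for randomized methods. Sect.~\ref{sect:upper} presents the matching algorithms (Algorithms~\ref{alg:det}, \ref{alg:free} and \ref{alg:guard}). Sect.~\ref{sect:concl} lists some open questions.

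\section{Fundamentals}\label{sect:basics}

Throughout, $\|\cdot\|$ is the Euclidean norm on $\mathbb R^n$, $\Pi_Z$ is the projection onto a closed convex set $Z$, and $t_+=\max\{t,0\}$. The letters $c$ and $C$ stand for positive absolute constants that may change from line to line. We write $\partial f(x)$ for the Clarke subdifferential, and $\nabla f(x)\in\partial f(x)$ for the measurable selection returned by the oracle. Let $Q\subset\mathbb R^n$ be a known closed convex set of diameter at most $R$.

\begin{definition}[Quasar convex function \cite{Alkousa,HSS}]\label{def:quasar}
Let $\gamma\in(0,1]$. A Lipschitz function $f$ is $\gamma$-quasar convex on $Q$ with center $x_*$ if $x_*$ minimizes $f$ on $Q$ and, with $f_*=f(x_*)$,
\begin{equation}\label{eq:quasar}
    \ip{d}{x-x_*}\ge\gamma\,(f(x)-f_*)\qquad\forall x\in Q,\ d\in\partial f(x).
\end{equation}
For $\gamma=1$ it is called star-convex. The class grows as $\gamma$ decreases.
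\end{definition}

\textbf{Problem setting.} We study the problem
\begin{equation}\label{eq:problem}
    \min_{x\in\mathcal F}f(x),\qquad \mathcal F=\{x\in Q:\ g(x)\le0\}.
\end{equation}
Several constraints are covered by taking their maximum. An instance is \emph{admissible} if $f$ and $g$ are $M$-Lipschitz on $\mathbb R^n$, $g$ is convex, $f$ is $\gamma$-quasar convex on $Q$ with a center $x_*\in\mathcal F$, and
\begin{equation}\label{eq:ftc}
    f(y)-f(x)=\int_0^1\ip{\nabla f(x+t(y-x))}{y-x}\,dt\qquad\forall x,y\in Q.
\end{equation}
Apart from \eqref{eq:ftc}, this is the setting of \cite{Alkousa} with the prox-function $\frac12\|x\|^2$. Condition \eqref{eq:ftc} holds for every selection if $f$ is convex, Clarke regular or semialgebraic \cite{BP}, and clearly also if $f$ is $C^1$ outside one point. Only our randomized algorithms use it, and all our hard instances satisfy it.

A point $\hat x\in Q$ is an $\varepsilon$-solution if $f(\hat x)-f_*\le\varepsilon$ and $g(\hat x)\le\varepsilon$. By rescaling, $M$, $R$ and $\varepsilon$ matter only through $\kappa=MR/\varepsilon$.

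\smallskip
\textbf{Methods and switches.} A method is any measurable rule that adaptively makes calls at points $x\in Q$ and then outputs a point of $Q$. There are three kinds of calls:
\begin{itemize}
\item a \emph{value call} returns $f(x)$ or $g(x)$;
\item a \emph{productive call} returns $f(x)$ and $\nabla f(x)$;
\item a \emph{non-productive call} returns $g(x)$ and $\nabla g(x)$.
\end{itemize}
In the lower bounds, a non-productive call may instead request $\Pi_{\mathcal F}(u)$ for any $u\in\mathbb R^n$. A \emph{switch} is a change between productive and non-productive calls. Value calls are ignored in this count, since switching mirror descent evaluates $g$ at every step.

An \emph{$(N,V,S)$-method} makes at most $N\ge1$ calls in total, at most $V$ value calls and at most $S$ switches. We may assume that it respects these limits whatever answers it receives. It \emph{solves} \eqref{eq:problem} if it returns an $\varepsilon$-solution with probability at least $2/3$ on every admissible instance. It is \emph{guarded} if, on admissible instances, it accesses $f$ only at points where $g\le\varepsilon$.

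\smallskip
\textbf{Chains.} Let $Q$ be the unit ball, $v=(v_1,\dots,v_L)\in(\mathbb R^n)^L$, and $0<\tau\le L^{-1/2}$. Put $\xi_l=\xi_l(x)=\ip{v_l}{x}$. We call $x$ \emph{$p$-blind} if $|\xi_l(x)|\le\tau$ for all $l>p$. We call $v$ \emph{regular} if the $L$ singular values of the matrix with columns $v_l$ lie in $[1/2,2]$. A \emph{chain} is a family of oracles, indexed by $v$, with the following properties.
\begin{itemize}
\item[(C1)] The answers to value calls are fixed functions of $\xi_1,\dots,\xi_L$.
\item[(C2)] For odd $p<L$, a rule that depends only on $v_1,\dots,v_p$ gives the answer to a productive call at every $p$-blind point.
\item[(C3)] The constraint $g$ is convex, $g(0)\le0$, and its oracle returns subgradients of least norm. For even $p<L$, there is a convex $g_p\le g$ that depends only on $v_1,\dots,v_p$ and equals $g$ near every $p$-blind point.
\end{itemize}
The answers about the objective need not come from an admissible instance. The first lemma, a variant of a standard argument \cite{CDHS,WS}, says that a method discovers at most one vector of a chain per switch.

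\begin{lemma}\label{lem:hide}
Let $S+2<L$ and $n\ge C\tau^{-2}(V+\ln(NL))$. Run an $(N,V,S)$-method against a chain with independent $v_l\sim\mathcal N(0,I/n)$. With probability at least $9/10$, $v$ is regular, and the output and all points at which values or subgradients are requested are $(S+2)$-blind.

If the method is guarded and every regular $v$ gives an admissible instance, then {\rm(C2)} is needed only at points where $g\le\varepsilon$.
\end{lemma}

\begin{proof}
Give each productive or non-productive call a \emph{phase}. The first such call has phase $1$ if it is productive and $2$ otherwise, and each switch raises the phase by one. Phases are at most $S+2$, and they are odd exactly for productive calls.

Consider a simulated run in which value calls are answered correctly, while a call of phase $p$ is answered by the rule in (C2), or with $g_p$ in place of $g$. Its \emph{test points} are the points at which values or subgradients are requested, the returned projections, and the output. There are at most $N+1$ of them, all in $Q$.

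Fix $l$ and $k$. Condition on the randomness of the method and on all vectors other than $v_l$. Stop the simulated run when it produces its $k$th test point $x$, or just before it answers a call of phase at least $l$, or when it ends, whichever comes first. If $x$ has not been produced, put $x=0$. The stopped run depends on $v_l$ only through the values of $\xi_l$ at the points of value calls. Orthonormalize these points and then $x$, and complete the result to $V+1$ orthonormal vectors. Each of these vectors is determined by the inner products of $v_l$ with the earlier ones. Hence the $V+1$ inner products are independent $\mathcal N(0,1/n)$ variables. Since $x$ lies in the span and $\|x\|\le1$,
\[
    \mathbb P(|\xi_l(x)|>\tau)\le\mathbb P(\chi^2_{V+1}>n\tau^2)\le2^{(V+1)/2}e^{-n\tau^2/4}.
\]
By a union bound over $l$ and $k$, with probability at least $19/20$ the test point of every call of phase $p$ is $p$-blind, and all test points are $(S+2)$-blind. By \cite{DS}, the singular values differ from $1$ by at most $\sqrt{L/n}+t$ with probability at least $1-2e^{-nt^2/2}$. Since $n\ge CL$, the tuple $v$ is regular with probability at least $19/20$.

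When both events occur, induction on the calls shows that the simulated run is the true run. For subgradients this follows from (C2) and (C3). A simulated projection is the nearest point of $Q\cap\{g_p\le0\}\supset\mathcal F$, and it lies in $\mathcal F$ because it is $p$-blind. In the guarded case, the induction hypothesis shows that each productive call occurs in a true run on an admissible instance, hence at a point where $g\le\varepsilon$.
\end{proof}

The second lemma collects two standard facts for the upper bounds.

\begin{lemma}\label{lem:basic}
If $z_{t+1}=\Pi_Z(z_t-d_t)$ for $t=1,\dots,T$, then for all $z\in Z$,
\begin{equation}\label{eq:ogd}
    \sum_t\ip{d_t}{z_t-z}\le\frac12\|z_1-z\|^2+\frac12\sum_t\|d_t\|^2.
\end{equation}
Moreover, for any vectors $w,y,y^+,\lambda$, with $d=w-y^+$,
\begin{multline}\label{eq:identity}
    \ip{w-y+\lambda}{w-x_*}+\ip{y^+-w-\lambda}{y^+-x_*}\\
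    =\tfrac12\|y^+-x_*\|^2-\tfrac12\|y-x_*\|^2+\tfrac12\|w-y\|^2+\ip{\lambda}{d}+\tfrac12\|d\|^2.
\end{multline}
\end{lemma}

\begin{proof}
For \eqref{eq:ogd}, expand $\|z_{t+1}-z\|^2\le\|z_t-d_t-z\|^2$ and sum. For \eqref{eq:identity}, apply $2\ip ab=\|a\|^2+\|b\|^2-\|a-b\|^2$ to $\ip{w-y}{w-x_*}$ and to $\ip{y^+-w}{y^+-x_*}$.
\end{proof}

\section{Lower Bounds for Quasar Convex Problems With Functional Constraints}\label{sect:lower}

In this section, $Q$ is a ball of diameter $R$. We rescale so that $Q$ is the unit ball, $M=100$ and $\varepsilon=200/\kappa$.

\subsection{Lower Bound for Deterministic Methods and Methods with Few Random Bits.}

A method \emph{uses $B$ random bits} if it is a uniform mixture of $2^B$ deterministic methods. Deterministic methods have $B=0$.

\begin{theorem}\label{th:lowdet}
Let $\kappa\ge C$, $\gamma\in(0,1]$ and
\[
    n\ge C\left(\kappa^2(V+\ln(N\kappa))+B\right).
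\]
If an $(N,V,S)$-method uses $B$ random bits and solves \eqref{eq:problem}, then $S\ge c\kappa^2$. This holds even if $f$ is known to be star-convex and $C^\infty$ outside $x_*$, and $g$ is known to be piecewise affine.
\end{theorem}

We will run the method against an artificial oracle whose values are small only at infeasible points. The next lemma turns finitely many of its answers into a star-convex function.

\begin{lemma}\label{lem:interp}
Let $X\subset Q$ be finite and non-empty, and let $x_*\in Q$. For $y\in X$, let $\ell_y$ be a $2$-Lipschitz affine function with $\ell_y(x_*)\le0$, such that either $\ell_y(y)>0$ or $\ell_y\equiv0$. Suppose that, for some unit vector $\theta$ and all $y,y'\in X$,
\begin{gather*}
    |\ell_y(y)-\ell_{y'}(y')|\le4\|y-y'\|,\\
    \ip{\theta}{x_*-y}\ge\tfrac25,\qquad|\ip{\theta}{y-y'}|\le\tfrac1{10}\|y-y'\|.
\end{gather*}
Then there is a $100$-Lipschitz star-convex function $f$ with center $x_*$ and $f_*=0$ that is $C^\infty$ outside $x_*$ and equals $\ell_y$ near each $y\in X$.
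\end{lemma}

\begin{proof}
Let $y\ne y'$ be in $X$ and $d=\|y-y'\|$. For $t\in[0,1]$, the distance from $y'$ to $y+t(x_*-y)$ is at least $d-2t$. Taking the inner product with $\theta$ shows that it is also at least $2t/5-d/10$. Averaging the two bounds with weights $1/6$ and $5/6$ gives $\operatorname{dist}(y',[y,x_*])\ge d/12$.

For a small $\rho>0$, define
\[
    F_y(x)=(\ell_y(x))_++84\bigl(\operatorname{dist}(x,[y,x_*])-\rho\bigr)_+,\qquad F=\min_{y\in X}F_y.
\]
Each $F_y$ is convex, non-negative and $86$-Lipschitz. It vanishes at $x_*$ and equals $\ell_y$ near $y$. If $\rho$ is small enough, then for all pairs as above,
\[
    F_y(y')\ge\ell_{y'}(y')-6d+7d-84\rho>F_{y'}(y').
\]
So $F=\ell_y$ near each $y\in X$. By convexity of the functions $F_y$,
\begin{equation}\label{eq:star}
    F(x_*+t(x-x_*))\le tF(x)\qquad\forall x\in\mathbb R^n,\ t\in[0,1].
\end{equation}

Let $\zeta$ have an even $C^\infty$ density supported in the unit ball. For $0<\nu\le1/10$, put
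\[
    f(x)=\mathbb E\,F(x+\nu\|x-x_*\|\zeta).
\]
This function is non-negative and $86(1+\nu)$-Lipschitz, and $f(x_*)=0$. A change of variables moves the dependence on $x$ into the density, so $f$ is $C^\infty$ outside $x_*$. It inherits \eqref{eq:star}, and differentiating at $t=1$ gives \eqref{eq:quasar} with $\gamma=1$. Since $\mathbb E\zeta=0$, for small $\nu$ it still equals $\ell_y$ near each $y\in X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lowdet}]
Let $\tau=2\varepsilon$, and let $L$ be the largest even integer not exceeding $(24\tau)^{-2}$. It suffices to show that the method fails if $S+2<L$. With maxima over $1\le j\le L/2$, define
\[
    g=\max_j(\xi_{2j-1}-\xi_{2j}-3\tau)_+,\qquad
    \psi=\max_j\bigl(\xi_{2j-1}-\max\{\xi_{2j},\tau\}\bigr)_+,
\]
and $\phi=(5\tau-\psi)_+$. Since $g\ge\psi-3\tau$, at every point we have
\begin{equation}\label{eq:compl}
    \phi+g\ge2\tau=4\varepsilon.
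\end{equation}
The artificial oracle reports $\phi(x)$ as the value of the objective. If $\phi(x)>0$, it reports the subgradient $d(x)=-v_l$, where $l$ is the least index with
\begin{equation}\label{eq:index}
    \xi_l(x)\le6\tau-\phi(x).
\end{equation}
If $\phi(x)=0$, or if there is no such index, it reports $d(x)=0$.

This is a chain. Property (C1) is clear. For (C3), let $g_p$ be the maximum over $2j\le p$. For (C2), let $p$ be odd and $x$ be $p$-blind. The terms of $\psi(x)$ with $2j-1>p$ vanish, and the term with $2j-1=p$ equals $(\xi_p-\tau)_+$. So $\phi(x)$ is determined by $\xi_1,\dots,\xi_p$. If $\phi(x)>0$, then $\phi(x)=5\tau-\psi(x)\le6\tau-\xi_p$, so the least index in \eqref{eq:index} is at most $p$.

By Lemma~\ref{lem:hide} and averaging, there is a regular $v$ for which the conclusion of that lemma holds for at least $9/10$ of the $2^B$ bit strings. Fix this $v$, and call those strings good. Let $X$ consist of the outputs of all runs with good strings and of all points at which these runs access the objective. Then $|X|\le2^B(N+1)$. At each point of $X$ we have $\xi_L\le\tau$, so an index as in \eqref{eq:index} exists.

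We now choose the center. By regularity, there is $z\in\operatorname{span}(v)$ with $\xi_l(z)=6\tau$ for all $l$ and $\|z\|\le12\tau\sqrt L\le1/2$. Let $\theta$ be uniform on the unit sphere of $\operatorname{span}(v)^\perp$, a space of dimension at least $n/2$. For $\|u\|\le1$, the standard bound on spherical caps gives $\mathbb P(|\ip\theta u|>1/10)\le2e^{-n/400}$. By the assumption on $n$, we have $2|X|^2e^{-n/400}<1$. So we can fix $\theta$ with $|\ip\theta u|\le1/10$ for all points $u\in X$ and all normalized differences $u$ of such points. Put $x_*=z+\theta/2$. Then $x_*\in Q$, $g(x_*)=0$, and $\ip{\theta}{x_*-y}\ge2/5$ for $y\in X$.

For $y\in X$, let $\ell_y(x)=\phi(y)+\ip{d(y)}{x-y}$. If $\phi(y)=0$, then $\ell_y\equiv0$. Otherwise, \eqref{eq:index} gives $\ell_y(x_*)=\phi(y)-6\tau+\xi_l(y)\le0$. Since $\|v_l\|\le2$, each $\ell_y$ is $2$-Lipschitz, and $\phi$ and $g$ are $4$-Lipschitz. Lemma~\ref{lem:interp} now gives an admissible instance $(f,g)$ with $f_*=0$ whose oracle agrees with the artificial one on $X$. For every good string, the run on $(f,g)$ is the run against the artificial oracle. By \eqref{eq:compl}, its output is not an $\varepsilon$-solution. The method therefore succeeds with probability at most $1/10$.
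\end{proof}

\begin{remark}
If every call returns a subgradient or a projection, so that $V=0$, the theorem allows $\kappa^{-1}\exp(cn/\kappa^2)$ calls and $cn$ random bits. A method with $P$ non-productive calls makes at most $2P$ switches. Hence, for star-convex objectives, the $O(\kappa^2)$ projections of the projected subgradient method are optimal among deterministic methods with a dimension-free number of calls.
\end{remark}

\subsection{Lower Bounds for Randomized Methods.}

The next construction joins many convex chains. A block becomes visible only when the preceding one is nearly minimized, and a guarded method cannot achieve this by violating the constraint.

\begin{theorem}\label{th:lowrand}
Let $\kappa\ge C$, $\gamma\in(0,1]$ and $n\ge C\kappa^3(V+\ln(N\kappa))$. If a randomized $(N,V,S)$-method solves \eqref{eq:problem}, then $S\ge c\kappa$. If it is also guarded, then
\[
    S\ge c\min\{\kappa^2,\kappa\sqrt\Gamma\}.
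\]
\end{theorem}

\begin{proof}
For an integer $1\le m\le(512\varepsilon^2)^{-1}$, put
\[
    K=\left\lfloor\frac1{8\varepsilon\sqrt{8m}}\right\rfloor,\quad L=2Km,\quad\delta=\frac1{2\sqrt L},\quad\tau=\frac\delta{28K},\quad\eta=\frac\delta{\sqrt K}.
\]
Then $K\ge1$, $\eta\ge8\varepsilon$ and $\tau^{-2}\le CK^3m\le C\kappa^3$. Divide the coordinates into $m$ blocks by setting $\xi_{j,i}=\xi_{2K(j-1)+i}$ for $1\le j\le m$ and $1\le i\le2K$. Let $\xi_{j,0}=\delta$, and define
\[
    \rho_{j,i}=(\xi_{j,i-1}-\xi_{j,i}-3\tau)_+,\quad
    h_j=\frac1{\sqrt K}\sum_{i\text{ odd}}\rho_{j,i},\quad
    g=\Bigl(\sum_j\sum_{i\text{ even}}\rho_{j,i}^2\Bigr)^{1/2}.
\]
These functions are convex. The function $h_j$ is $\sqrt2$-Lipschitz in the coordinates of block $j$, and $g$ is $\sqrt2$-Lipschitz in $\xi$. For regular $v$, there is $x_*\in Q$ with $\xi_l(x_*)=\delta$ for all $l$, and $g$ and all $h_j$ vanish at $x_*$. Both oracles return subgradients of least norm.

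If $|\xi_{j,2K}|\le\tau$, then $\sum_i\rho_{j,i}\ge\delta-7K\tau=3\delta/4$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:block}
    |\xi_{j,2K}(x)|\le\tau\quad\Longrightarrow\quad h_j(x)+g(x)\ge3\eta/4.
\end{equation}
Also, $\rho_{j,i}$ vanishes near every point at which both of its coordinates are at most $\tau$ in absolute value. This gives (C3), where $g_p$ keeps the terms that involve only $\xi_1,\dots,\xi_p$. For the same reason, if $p$ is odd and lies in block $j$, then $h_1,\dots,h_j$ are given near every $p$-blind point by fixed formulas in $\xi_1,\dots,\xi_p$. Property (C1) will be clear for both objectives below.

\emph{The general bound.} Take $m=1$ and the convex objective $f=h_1$. This is a chain. If $S+2<2K$, then by Lemma~\ref{lem:hide} and \eqref{eq:block}, with probability at least $9/10$ the instance is admissible and $f(\hat x)+g(\hat x)>2\varepsilon$. Averaging over $v$ gives an instance on which the method fails. Hence $S\ge2K-2\ge c\kappa$.

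\emph{The objective for guarded methods.} For an integer $k\ge1$, let
\[
    m_0=\left\lceil\tfrac k2\ln(ek)\right\rceil,\qquad m=m_0+k\le3m_0.
\]
Choose the largest $k$ with $5k+1\le1/\gamma$ and $m\le(512\varepsilon^2)^{-1}$. If there is none, then $\gamma>1/6$, and the general bound suffices. Otherwise, the maximality of $k$ gives $m\ge c\min\{\Gamma,\kappa^2\}$. With $h_0=0$, define
\[
    f=\sum_{j=1}^m\omega_jH_j,\qquad H_j=\max\{h_j,\min\{5h_{j-1},2\eta\}\},\qquad\omega_j=\frac{(1+1/k)^{-j}}{\sqrt k}.
\]
The weights decrease. Since $m/k\le\frac12\ln k+\frac52$, they satisfy
\begin{equation}\label{eq:weights}
    \sum_j\omega_j^2\le1,\qquad\sum_{i>j}\omega_i\le k\omega_j,\qquad k\omega_m\ge e^{-5/2}.
\end{equation}

\emph{Admissibility.} Let $v$ be regular. The function $f$ is piecewise affine, and $f\ge0=f(x_*)$. By the Cauchy--Schwarz inequality,
\[
    |f(x)-f(y)|\le6\sum_j\omega_j|h_j(x)-h_j(y)|\le12\sqrt2\,\|x-y\|.
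\]
It suffices to check \eqref{eq:quasar} outside finitely many hyperplanes, since every Clarke subgradient is a convex combination of limits of gradients at such points. So assume that near $x$ all $h_j$ are affine, and each $H_j$ coincides with $h_j$, with $5h_{j-1}$ or with $2\eta$. Call $j$ \emph{flat} if $H_j$ coincides with neither of the first two. In that case $\nabla H_j(x)=0$ and $H_j(x)=2\eta\le5h_{j-1}(x)$. For every other $j$, convexity gives $\ip{\nabla H_j(x)}{x-x_*}\ge H_j(x)$. Therefore
\[
    \ip{\nabla f(x)}{x-x_*}\ge W:=\sum_{j\text{ not flat}}\omega_jH_j(x).
\]
The index $1$ is not flat. If $j+1$ is the first flat index, then by \eqref{eq:weights} the flat terms of $f(x)$ add up to at most
\[
    2\eta k\omega_j\le5k\omega_jh_j(x)\le5kW.
\]
Thus $f(x)\le(5k+1)W\le W/\gamma$, which proves \eqref{eq:quasar}.

\emph{The bound.} We check (C2) at points where $g\le\varepsilon$. Let $p$ be odd and lie in block $j$, and let $x$ be $p$-blind with $g(x)\le\varepsilon$. The last index of a block is even, so \eqref{eq:block} gives $h_i(x)\ge\eta/2$ for all $i\ge j$. For $i>j$, only $\rho_{i,1}$ contributes to $h_i(x)$, so $h_i(x)\le\eta$. Hence $H_i=2\eta$ near $x$ for all $i>j$. The remaining terms of $f$ involve only $h_1,\dots,h_j$, and (C2) follows.

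Suppose that $S+2<2Km_0$. By Lemma~\ref{lem:hide}, with probability at least $9/10$ the instance is admissible and $\hat x$ is $(S+2)$-blind. If also $g(\hat x)\le\varepsilon$, then \eqref{eq:block} gives $h_j(\hat x)\ge\eta/2$ for all $j\ge m_0$. So $H_j(\hat x)\ge2\eta$ for the last $k$ indices, and
\[
    f(\hat x)\ge2\eta k\omega_m\ge2e^{-5/2}\eta>\varepsilon.
\]
Again the method fails on some instance. Hence $S\ge2Km_0-2\ge c\kappa\sqrt m$, as claimed.
\end{proof}

\section{Matching Algorithms for Quasar Convex Problems With Functional Constraints}\label{sect:upper}

In this section, $Q$ is arbitrary. We rescale so that $M=R=1$ and $\varepsilon=1/\kappa$, and we assume that $\kappa\ge2$.

\subsection{Deterministic Guarded Algorithm.}

We use the constant-step scheme of \cite[Sect.~4]{Alkousa}, with a longer non-productive step and a different stopping rule. The sets of productive and non-productive steps are denoted by $I$ and $J$.

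\begin{alg}[Switching with Two Step Sizes]\label{alg:det}
Start at any $x_0\in Q$.

\textbf{If} $g(x_k)\le\varepsilon$, set $x_{k+1}=\Pi_Q(x_k-\gamma\varepsilon\nabla f(x_k))$ and add $k$ to $I$.

\textbf{If} $g(x_k)>\varepsilon$, set $x_{k+1}=\Pi_Q(x_k-\varepsilon\nabla g(x_k))$ and add $k$ to $J$.

\textbf{Stop} when $\gamma^2|I|+|J|>\kappa^2$. Output the point $x_k$, $k\in I$, with the least value of $f$.
\end{alg}

\begin{theorem}\label{th:det}
Algorithm~\ref{alg:det} is guarded. On every admissible instance, it returns an $\varepsilon$-solution after $O(\kappa^2/\gamma^2)$ calls and at most $2\kappa^2+2$ switches.
\end{theorem}

\begin{proof}
Suppose that no $x_k$ with $k\in I$ is an $\varepsilon$-solution. Let $h_k$ be the step size, and let $d_k$ be the vector subtracted at step $k$. Then $\|d_k\|\le h_k$. By \eqref{eq:quasar} and the convexity of $g$, we also have $\ip{d_k}{x_k-x_*}\ge h_k^2$. So \eqref{eq:ogd} gives $\sum_kh_k^2\le1$, which contradicts the stopping rule. The number of switches is at most $2|J|\le2\kappa^2+2$.
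\end{proof}

\subsection{Randomized Algorithm Without the Guard.}

The next algorithm evaluates the objective at a running average $x(s)$, $0<s\le1$. Its switches are evenly spaced in $s$, while its productive steps are dense in both $s$ and $s^\gamma$. This is why $\gamma$ does not affect the number of switches.

Fix an integer $K\ge1$, and let $T_0=\lceil K^2/\gamma^2\rceil$. Let $0=s_0<\dots<s_T=1$ list the numbers $i/K^2$, $0\le i\le K^2$, together with the numbers $(i/T_0)^{1/\gamma}$, $0\le i\le T_0$. Put
\[
    \alpha_t=\frac K\gamma(s_t^\gamma-s_{t-1}^\gamma),\quad\beta_t=K(s_t-s_{t-1}),\quad I_k=\Bigl\{t:\frac{k-1}K<s_t\le\frac kK\Bigr\}.
\]
Since $\alpha_t\le K/(\gamma T_0)$ and $\beta_t\le1/K$, we have
\begin{equation}\label{eq:grid}
    \sum_t\alpha_t^2\le1,\qquad\sum_t\beta_t^2\le1,\qquad\sum_{t\in I_k}\beta_t=1.
\end{equation}
Given points $w_t\in Q$, let $x(s)$ be the mean over $(0,s]$ of the step function that equals $w_t$ on $(s_{t-1},s_t]$.

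\begin{alg}[Randomized Sliding]\label{alg:free}
Choose $w_1=u=y_0\in Q$ and $\lambda_0=0$. For $k=1,\dots,K$, do the following.

\textbf{Productive steps.} For each $t\in I_k$ in order, draw $s$ so that $s^\gamma$ is uniform on $(s_{t-1}^\gamma,s_t^\gamma]$. Set $\nabla_t=\nabla f(x(s))$ and
\[
    w_{t+1}=\Pi_Q\bigl(w_t-\alpha_t\nabla_t-\beta_t(w_t-y_{k-1}+\lambda_{k-1})\bigr).
\]
Then put $\bar w_k=\sum_{t\in I_k}\beta_tw_t$.

\textbf{Non-productive steps.} Repeat $K$ times: make a non-productive call at $u$, let $d=\nabla g(u)$ if $g(u)>0$ and $d=0$ otherwise, and set
\[
    u\leftarrow\Pi_Q\bigl(u-K^{-1}(d+u-\bar w_k-\lambda_{k-1})\bigr).
\]
Let $y_k$ be the mean of these $K$ query points. Let $\lambda_k$ be the projection of $\lambda_{k-1}+\bar w_k-y_k$ onto the unit ball.

After round $K$, \textbf{output} $\hat x=x(1)=K^{-1}\sum_k\bar w_k$.
\end{alg}

\begin{theorem}\label{th:free}
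On every admissible instance, Algorithm~\ref{alg:free} satisfies
\[
    \mathbb E\bigl[f(\hat x)-f_*+g(\hat x)_+\bigr]\le12/K.
\]
With $K=\lceil36\kappa\rceil$, it solves \eqref{eq:problem} using $O(\kappa)$ switches, $O(\kappa^2/\gamma^2)$ productive calls and $O(\kappa^2)$ non-productive calls.
\end{theorem}

\begin{proof}
On $(s_{t-1},s_t)$, the point $x(s)$ moves along a segment in $Q$ with velocity $(w_t-x(s))/s$. By \eqref{eq:ftc} and \eqref{eq:quasar}, for almost every such $s$,
\begin{align*}
    \frac d{ds}\bigl[s^\gamma(f(x(s))-f_*)\bigr]
    &=s^{\gamma-1}\bigl[\gamma(f(x(s))-f_*)+\ip{\nabla f(x(s))}{w_t-x(s)}\bigr]\\
    &\le s^{\gamma-1}\ip{\nabla f(x(s))}{w_t-x_*}.
\end{align*}
The path on this interval is determined before the $t$th draw. Integrating, summing over $t$ and taking expectations, we obtain
\begin{equation}\label{eq:path}
    K\,\mathbb E[f(\hat x)-f_*]\le\mathbb E A,\qquad A:=\sum_t\alpha_t\ip{\nabla_t}{w_t-x_*}.
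\end{equation}

Apply \eqref{eq:ogd} to the whole sequence $w_t$. Its steps have norm at most $\alpha_t+2\beta_t$, so by \eqref{eq:grid} their squared norms add up to at most $10$. Jensen's inequality within each round gives
\[
    A+\sum_k\ip{\bar w_k-y_{k-1}+\lambda_{k-1}}{\bar w_k-x_*}\le\frac{11}2.
\]
The sequence $u$ makes $K^2$ steps of norm at most $3/K$, and $\ip d{u-x_*}\ge g(u)_+$. In the same way,
\[
    \sum_kg(y_k)_++\sum_k\ip{y_k-\bar w_k-\lambda_{k-1}}{y_k-x_*}\le5.
\]
Add these two inequalities and use \eqref{eq:identity}. With $d_k=\bar w_k-y_k$, we get
\[
    A+\sum_kg(y_k)_++\sum_k\Bigl(\ip{\lambda_{k-1}}{d_k}+\frac12\|d_k\|^2\Bigr)\le11.
\]
By \eqref{eq:ogd} for the sequence $\lambda_k$, the last sum is at least $\|\sum_kd_k\|-1/2$. Since $g_+$ is convex and $1$-Lipschitz, $Kg(\hat x)_+\le\sum_kg(y_k)_++\|\sum_kd_k\|$. So $A+Kg(\hat x)_+\le12$, and \eqref{eq:path} gives the first claim. As $f(\hat x)\ge f_*$, the second follows from Markov's inequality.
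\end{proof}

\subsection{Randomized Guarded Algorithm.}

Put $b=\varepsilon/3$. All non-productive calls are made by the following procedure $\operatorname{Cut}(u)$. Start with $Z=Q$. Compute $y=\Pi_Z(u)$, and return $y$ if $g(y)\le b$. Otherwise, intersect $Z$ with $\{y':g(y)+\ip{\nabla g(y)}{y'-y}\le0\}$ and repeat. Since $x_*$ stays in $Z$, the returned point satisfies
\begin{equation}\label{eq:cut}
    y\in Q,\qquad g(y)\le b,\qquad\ip{y-u}{y-x_*}\le0.
\end{equation}
Each repetition moves $y$ by more than $b$, and so increases $\|y-u\|^2$ by more than $b^2$. Hence the procedure makes at most $1+\|u-x_*\|^2/b^2$ calls.

The algorithm below keeps its iterate $x$ within distance $b$ of a point $z$ with $g(z)\le b$. A round that would destroy this property leaves $x$ and $z$ unchanged, and we show that it brings an auxiliary point $y$ closer to $x_*$. The variable $D$ is a guess for the unknown gap $f(x)-f_*$.

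\begin{alg}[Guarded Splitting with Null Rounds]\label{alg:guard}
The input is a point $x_0\in Q$ with $g(x_0)\le b$, and numbers $\Delta_0\ge\Delta\ge b$ and $r\in[2b,1]$. Set
\[
    a=\frac br,\quad\sigma=\min\Bigl\{1,\frac{\gamma\Delta}{4r}\Bigr\},\quad\mu=\max\{a,\sigma\},\quad q=\frac{\mu r^2}4.
\]
Start with $x=y=z=x_0$, and perform
\begin{equation}\label{eq:rounds}
    T=\left\lceil\frac2{\mu r^2}+\frac{8r}{\gamma b}\ln\frac{\Delta_0}\Delta\right\rceil
\end{equation}
rounds of the following steps.
\begin{enumerate}
\item Set $\lambda=(1-a)(x-z)/a$ and $P=Q\times(0,1]$.
\item \textbf{Productive steps.} If $P$ is empty, stop and output $z$. Otherwise, let $(w,D)$ minimize $\frac12\|w-y+\lambda\|^2-q\ln D$ over $P$.

If $\|w-y\|>r$ or $D<\mu\Delta/4$, declare the round \emph{null} and go to~(3). Otherwise, go to~(3) if
\begin{equation}\label{eq:test}
    f(x+a(w-x))\le f(x)-\gamma aD/2.
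\end{equation}
If \eqref{eq:test} fails, draw $u$ uniformly from $[0,a]$ and put $x'=x+u(w-x)$. Keep in $P$ only the pairs $(w',D')$ with
\begin{equation}\label{eq:fcut}
    \gamma(f(x')-f(x)+D')+\ip{\nabla f(x')}{w'-x'}\le0,
\end{equation}
and repeat~(2).
\item \textbf{Non-productive steps.} Set $y^+=\operatorname{Cut}(w+\lambda)$ and $\lambda'=\lambda+w-y^+$. If $\|\lambda'\|>r$, declare the round null.
\item Replace $y$ by $y^+$. Unless the round is null, also replace $z$ and $x$ by
\[
    z^+=(1-a)z+ay^+,\qquad x^+=z^++(1-\sigma)a\lambda'.
\]
\end{enumerate}
Among all pairs $(x,z)$ visited, take one with the least $f(x)$ and \textbf{output} $z$.
\end{alg}

\begin{lemma}\label{lem:run}
Let the instance be admissible and $f(x_0)-f_*\le\Delta_0$. Then Algorithm~\ref{alg:guard} accesses $f$ only where $g\le\varepsilon$. Its output satisfies $g(z)\le b$ and $f(z)-f_*\le2\Delta$. The expected number of calls in each round is bounded by a fixed polynomial in $\kappa$ and $1/\gamma$.
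\end{lemma}

\begin{proof}
\emph{Feasibility.} We claim that at the start of every round,
\begin{equation}\label{eq:inv}
    x,y,z\in Q,\quad g(y)\le b,\quad g(z)\le b,\quad\|x-z\|\le b,\quad\|\lambda\|\le(1-\mu)r.
\end{equation}
This holds initially, and by \eqref{eq:cut} a null round preserves it. In any other round, $\|\lambda'\|\le r$ and
\begin{equation}\label{eq:trial}
    x+a(w-x)=z^++a\lambda'.
\end{equation}
So $x^+$ lies on the segment from $z^+$ to this point, and $\|x^+-z^+\|\le ar=b$. The next value of $\lambda$ is $(1-a)(1-\sigma)\lambda'$, and $g(z^+)\le b$ by convexity. This proves \eqref{eq:inv}.

The objective is accessed at $x$, and at points $x+u(w-x)$ with $0\le u\le a$ and $\|w-y\|\le r$. Each such point is within $b+ar=2b$ of $z+u(y-z)$. So $g\le3b=\varepsilon$ at all these points.

\emph{Progress.} Let $G=f(x)-f_*\le1$. If $G>0$, then $(x_*,G)$ stays in $P$ by \eqref{eq:quasar}. So $P$ can become empty only if $G=0$. Since $f(z)\le f(x)+b$ and $b\le\Delta$, it suffices to show that some visited $x$ has $G\le\Delta$. Suppose that $G>\Delta$ throughout, and define
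\[
    \mathcal E=\frac12\|y-x_*\|^2+\frac12\|\lambda\|^2,\qquad\Phi=\frac{\mathcal E}q+\frac8{\gamma a}\ln\frac G\Delta>0.
\]
Consider one round, let $(w,D)$ be the last pair computed in step (2), and put $t=D/G$. The optimality condition for $(w,D)$, tested at $(x_*,G)$, gives
\[
    \ip{w-y+\lambda}{w-x_*}\le q(1-1/t).
\]
Adding \eqref{eq:cut} for $y^+$ and using \eqref{eq:identity}, we find
\begin{equation}\label{eq:energy}
    \frac12\|y^+-x_*\|^2+\Bigl[\frac12\|\lambda'\|^2+\frac12\|w-y\|^2+\frac qt\Bigr]\le\mathcal E+q.
\end{equation}

In a null round, one of the three terms in brackets exceeds $r^2/2$. For the last term, note that $D<\mu\Delta/4$ implies $q/t>r^2$. By \eqref{eq:inv}, $r^2/2\ge\frac12\|\lambda\|^2+2q$. Since $x$ and $\lambda$ do not change, $\mathcal E$ decreases by at least $q$, and $\Phi$ by at least $1$.

In any other round, \eqref{eq:energy} shows that $\mathcal E/q$ grows by at most $1-1/t$. The distance from $x^+$ to the point \eqref{eq:trial} is at most $\sigma ar\le\gamma a\Delta/4$. So, by \eqref{eq:test}, the new gap is at most $G(1-\gamma at/2+\gamma a/4)$. Therefore $\Phi$ grows by at most
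\[
    1-\frac1t-4t+2\le-1.
\]
Thus every round decreases $\Phi$ by at least $1$. Initially $\mathcal E\le1/2$, so $\Phi\le T$ by \eqref{eq:rounds}. This contradicts $\Phi>0$ after $T$ rounds.

\emph{Number of calls.} Step (3) makes at most $1+4/b^2$ calls. In step (2), suppose that \eqref{eq:test} fails, and let $\varphi(u)=f(x+u(w-x))-f(x)$. By \eqref{eq:ftc}, for almost every $u$ the left side of \eqref{eq:fcut} at the current pair $(w,D)$ equals
\[
    \chi(u)=\gamma(\varphi(u)+D)+(1-u)\varphi'(u)\le3.
\]
Since $\varphi(a)>-\gamma aD/2$ and $(1-a)^\gamma\le1-\gamma a$,
\[
    \int_0^a\frac{\chi(u)-\gamma D/2}{(1-u)^{1+\gamma}}\,du=\frac{\varphi(a)+D/2}{(1-a)^\gamma}-\frac D2>0.
\]
The weight $(1-u)^{-1-\gamma}$ lies in $[1,4]$, because $a\le1/2$. So the probability $\pi$ that $\chi(u)\ge\gamma D/4$ satisfies $12\pi\ge(1-\pi)\gamma D/4$, and hence $\pi\ge\gamma D/49$.

Here $D\ge\mu\Delta/4\ge b^2/4$. Thus, with probability at least $c\gamma b^2$, the new inequality moves the minimizer $(w,D)$ by at least $c\gamma b^2$ or empties $P$. The function minimized in step (2) is $q$-strongly convex, and $q\ge br/4\ge b^2/2$. So such a move raises its minimum by at least $c\gamma^2b^6$. This minimum never decreases within a round, and it lies in $[0,2+\ln(4/b^2)]$ whenever \eqref{eq:test} is tested. The expected number of repetitions is therefore polynomial in $1/b$ and $1/\gamma$.
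\end{proof}

A single run from the initial gap $1$ would give $\ln\kappa$ in place of $\ln(e/\gamma)$. Restarts remove this loss.

\begin{theorem}\label{th:guard}
For every $\gamma\in(0,1]$, there is a randomized guarded method that solves \eqref{eq:problem} with $O(\min\{\kappa^2,\kappa\sqrt\Gamma\})$ switches. Its number of calls is polynomial in $\kappa$ and $1/\gamma$ and does not depend on $n$.
\end{theorem}

\begin{proof}
If $\Gamma>\kappa^2$, use Algorithm~\ref{alg:det}. Otherwise, start at $\operatorname{Cut}(u)$ for any $u\in Q$, and run Algorithm~\ref{alg:guard} several times, each time from the previous output. Each round adds at most two switches.

First go through the integers $i\ge0$ with $4^ib\le\gamma$, if there are any, in decreasing order, with the parameters
\[
    \Delta=4^ib/\gamma,\qquad\Delta_0=8\Delta,\qquad r=2^{-i/2}\sqrt\gamma.
\]
Here $r^4\ge\gamma b\ge b^2$, so $r\ge\sqrt b\ge2b$. The hypothesis of Lemma~\ref{lem:run} holds for the first run because $\Delta_0\ge1$, and for the later ones by induction. We have $\mu r^2\ge\min\{r^2,4^{i-1}br\}$ and $1\le r^{-2}\le2^{-i}/b$. So \eqref{eq:rounds} gives
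\[
    T\le1+\frac2{r^2}+\frac8{4^ibr}+\frac{8r\ln8}{\gamma b}\le\frac{C\,2^{-i/2}}{b\sqrt\gamma}.
\]
These runs take $O(\kappa/\sqrt\gamma)$ rounds in total and leave a gap of at most $2b/\gamma$. If there are no such runs, the gap is at most $1<b/\gamma$.

Then make one more run with
\[
    \Delta=b,\qquad\Delta_0=2b/\gamma,\qquad r=\Gamma^{-1/2}\in[3b,1].
\]
Since $\mu r^2\ge br$, it takes at most $1+2/(br)+8r\Gamma/b=1+30\kappa\sqrt\Gamma$ rounds. By Lemma~\ref{lem:run}, its output is an $\varepsilon$-solution. Finally, stop the whole method if it reaches three times the polynomial bound on its expected number of calls. By Markov's inequality, it still succeeds with probability at least $2/3$.
\end{proof}

\begin{remark}
If $\Pi_{\mathcal F}$ is available, one may take $y_k=\Pi_{\mathcal F}(\bar w_k+\lambda_{k-1})$ in Algorithm~\ref{alg:free} and $\operatorname{Cut}=\Pi_{\mathcal F}$ in Algorithm~\ref{alg:guard}. The inequalities used for the non-productive steps remain valid, so both theorems also bound the number of projections. Both algorithms draw real random numbers. By Theorem~\ref{th:lowdet}, no dimension-free number of random bits is enough for $o(\kappa^2)$ switches.
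\end{remark}

\section{Conclusions}\label{sect:concl}

We determined, up to absolute constants, how many switches between productive and non-productive steps are needed for quasar convex problems with a convex constraint. The results hold in the Euclidean setting, under \eqref{eq:ftc}, for methods with a dimension-free number of calls. Deterministic methods need order $\kappa^2$ switches even for star-convex objectives. Randomized methods need order $\kappa$, and keeping the objective calls at $\varepsilon$-feasible points multiplies this by $\min\{\kappa,\sqrt\Gamma\}$. Two questions remain open. The first is whether the bound of Theorem~\ref{th:guard} can be attained with only $O(\kappa^2/\gamma^2)$ calls. The second is what the three rates become for non-Euclidean prox-functions.

\end{document}
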